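\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{On label complexity of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that neural networks, and all other classifiers definable in an o-minimal structure, can be actively learned at an exponential rate. This holds for every target, under a class of distributions that includes all Gaussian mixtures. The optimal number of labels is $(1+o(1))\frac d\kappa\log_2\frac1\eps$, where $d$ is at most the number of weights and $\kappa$ is the capacity of the label noise.
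\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

An active learner sees unlabeled examples for free and pays only for the labels it requests. For thresholds on the line, binary search reaches error $\eps$ with $\log(1/\eps)$ labels, while a passive learner needs about $1/\eps$. In the worst case over targets, this saving is lost already for intervals (Dasgupta \cite{Das}). Balcan, Hanneke and Vaughan \cite{BHV} showed that it often returns when the constants may depend on the target. They call a class \emph{learnable at an exponential rate} under a distribution if polylogarithmically many labels suffice for every target. They gave pairs of a class and a distribution with this property, and pairs without it, and asked which pairs have it.

Positive answers are known for unions of intervals and certain decision trees \cite{BHV}, and for linear separators under the uniform distribution on the sphere, Gaussian mixtures and, in the homogeneous case, isotropic log-concave distributions \cite{BHV,WHE,BL}. The result closest to ours is due to Friedman \cite{Fri}. He bounds the disagreement coefficient, and so obtains an exponential rate, for smooth classes and densities at targets satisfying non-degeneracy conditions. Hanneke, Karbasi, Moran and Velegkas \cite{HKMV} characterize the classes with an exponential rate under \emph{all} distributions. That requirement fails even for a one-parameter family of quadrants (see Section 5).

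These results do not decide the question for neural networks. A network need not be smooth in its weights, and many weight vectors give the same classifier. If the target leaves a few units unused, they can create a small bump anywhere, so the disagreement coefficient is infinite. Zhu and Nowak \cite{ZN} study active learning with networks in a nonparametric setting, where their bounds either involve the disagreement coefficient or allow the classifier to abstain. We know of no earlier result giving an exponential rate for every target of a general multilayer network, even with Gaussian inputs.

\smallskip

We answer the question for all classes definable in an o-minimal expansion of the real field. The input distribution may be any definable image of the uniform distribution on a cube, reweighted by any bounded positive density. Every such pair is learnable at an exponential rate, with no smoothness or non-degeneracy assumption.

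We also find the rate. Suppose that each label is wrong with probability at most $\eta<1/2$, and let $\kappa$ be the capacity of the binary symmetric channel with crossover probability $\eta$. Then
\[
(1+o(1))\,\frac d\kappa\,\log_2\frac1\eps
\]
labels suffice for every target (Theorem \ref{thm:main}). Here $d$ is the dimension of the weight space after equivalent weights are identified. When the noise rate is exactly $\eta$, every learner needs this many labels for almost every target (Theorem \ref{thm:lower}).

In particular, without noise a network with $m$ weights is learned from at most $(m+o(1))\log_2(1/\eps)$ labels. The VC-dimension, which can be of order $m^2$ \cite{KS}, does not enter the leading term. The learner need not know the architecture either. One learner serves any countable list of architectures, and pays only for the smallest one that represents the target.

The lower order terms depend on the target, as they must, and we give no estimate for their constants. We make no claim about running time. We also do not characterize exponential rates for arbitrary, non-definable pairs.

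\smallskip

The proof covers the class by countably many compact pieces. On each piece, a classifier is determined in a Lipschitz way by the points where its decision boundary crosses a few fixed segments. The learner finds a piece containing the target with $o(n)$ of its $n$ labels, and spends the rest on locating the crossings.

Several ingredients are borrowed. Searching for the boundary of a network along segments goes back to Baum \cite{Bau}, and countable decompositions of a class are used in \cite{BHV}. The conditions that we establish on each piece are close to those assumed in \cite{Fri}. Lemma \ref{lem:speed} uses a device from the proof of the Yomdin--Gromov parametrization theorem in \cite{PW}. Lemma \ref{lem:search} is a form of the classical noisy binary search \cite{Hor,BZ,RMKWS,BH}, which gives the constant $1/\kappa$ for thresholds. The use of o-minimality for neural networks in passive learning is well established, see \cite{KM1,KCSKB}.

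\section{The setting}

Logarithms are to base 2. We write $\lambda$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

\subsection{Active learning}

Let $\mu$ be a distribution on $\R^p$, let $h\colon\R^p\to\{0,1\}$ be the target, and fix $0\le\eta<1/2$. The \emph{pool} is an infinite i.i.d.\ sequence $(X_i,Y_i)$ with
\[
X_i\sim\mu,\qquad \Pr(Y_i\ne h(X_i)\mid X_i)\le\eta .
\]
We call this \emph{noise at most $\eta$}, and \emph{noise exactly $\eta$} if equality always holds. Put
\[
\kappa=1+\eta\log\eta+(1-\eta)\log(1-\eta),
\]
so that $\kappa=1$ when $\eta=0$.

A learner with budget $n$ may inspect the points $X_i$ freely and request at most $n$ labels, adaptively and at random. It then outputs a classifier $\hat h_n$, whose error is $\mu(\hat h_n\ne h)$.

The \emph{label complexity} $\Lambda(\eps,\delta,h)$ is the least $n_0$ such that, for every budget $n\ge n_0$, the error is at most $\eps$ with probability at least $1-\delta$. As in \cite{BHV}, the rate is \emph{exponential} if $\Lambda(\eps,\delta,h)\le C_h\,\mathrm{polylog}(1/(\eps\delta))$ for every $h$ in the class.

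The \emph{disagreement coefficient} of a class $\cH$ under $\mu$ (see \cite{Han}) is
\[
\sup_{h\in\cH,\ \eps>0}\ \frac1\eps\,\mu\{x: h'(x)\ne h(x)\text{ for some }h'\in\cH\text{ with }\mu(h'\ne h)\le\eps\}.
\]

\subsection{O-minimality}

Fix an o-minimal expansion of the real field, that is, one whose definable subsets of $\R$ are finite unions of points and intervals. ``Definable'' will mean definable in this structure, with parameters.

By \cite{DM,Spe}, there is such a structure containing all restricted analytic functions, the exponential function and the Gaussian distribution function. Every finite network built from thresholds, ReLU, sigmoid, $\tanh$, GELU, softmax and arithmetic operations is definable in it, jointly in its inputs and weights.

We use the following standard results, for which see \cite{vdD}.

\begin{fct}\label{fct:omin}
\begin{enumerate}
\item Definable sets have finite decompositions into $C^1$ cells, compatible with projection to an initial block of coordinates. A definable function on an open set is $C^1$ outside a definable set of smaller dimension.
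\item A definable subset of $\R^e$ is null iff it has empty interior iff its dimension is less than $e$. Definable maps do not raise dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$. In a definable family, the set $T$ of indices whose fiber has dimension $j$ is definable, and the part of the family over $T$ has dimension $\dim T+j$.
\item In a definable family of sets, the number of connected components is uniformly bounded. So is the number of intervals of monotonicity in a definable family of functions of one variable.
\item (Definable choice.) A definable family of nonempty sets has a definable choice function. A definable equivalence relation has a definable set of representatives.
\item A definable family of sets has finite VC-dimension.
\end{enumerate}
\end{fct}

The next fact is a geometric relative of the theorem that the VC-density of a definable family is at most its number of parameters \cite{KM2,JL}. It is well known \cite{YC}, and we include the short proof.

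\begin{fct}\label{fct:cover}
Consider a definable family of subsets of a bounded box, all of dimension at most $e$. There is $C$ such that, for $0<\eps\le1$, each member is covered by $C\eps^{-e}$ cubes of side $\eps$.
\end{fct}

\begin{proof}
For $e=0$ use Fact \ref{fct:omin}(3). For $e>0$ and a member $A$, choose a grid of side $\eps$ whose hyperplanes meet $A$ in dimension less than $e$. A closed grid cube that meets $A$ either contains a component of $A$ or meets one of these $O(1/\eps)$ sections. The number of components is bounded. By induction, each section meets $O(\eps^{1-e})$ grid cubes.
\end{proof}

\subsection{Distributions and degrees of freedom}

Let $\Omega=(0,1)^k$.

\begin{dfn}
A distribution $\nu$ on $\R^p$ is \emph{tame} if it is the image of $\lambda$ under a definable map $g\colon\Omega\to\R^p$, for some $k\geq 1$. A distribution $\mu$ is \emph{$\nu$-admissible} if it has a density with respect to $\nu$ that is bounded and $\nu$-almost everywhere positive.
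\end{dfn}

In the structure mentioned above, Gaussian distributions and uniform distributions on cubes and spheres are tame. Tameness is preserved by finite mixtures and by definable maps, such as generative networks. Thus $\nu$ may be singular and may have atoms.

The density $d\mu/d\nu$ need only be measurable. For example, if $\nu$ is the multivariate Cauchy distribution, every positive probability density on $\R^p$ that is $O((1+|x|)^{-p-1})$ gives a $\nu$-admissible distribution.

From now on $\nu$ and $g$ are fixed. Two classifiers are \emph{equivalent} if they agree $\nu$-almost everywhere. A class $\cH=\{h_w:w\in\R^m\}$ is \emph{definable} if $(w,x)\mapsto h_w(x)$ is definable. We write
\[
f_w=h_w\circ g\colon\Omega\to\{0,1\}.
\]
Then $h_w$ and $h_{w'}$ are equivalent iff $\{f_w\ne f_{w'}\}$ has empty interior. This is a definable equivalence relation on $\R^m$, so it has a definable set of representatives $W$.

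\begin{dfn}
The number of \emph{degrees of freedom} of $\cH$ is $\dim_\nu\cH=\dim W$.
\end{dfn}

Any two choices of $W$ are in definable bijection, so this number is well defined. Clearly $\dim_\nu\cH\le m$.

\section{Label complexity I}

We first decompose a definable class into pieces that are easy to learn. This leads to a qualitative statement, which the next section sharpens.

\begin{dfn}\label{dfn:chart}
A \emph{chart} of dimension $D$ is a definable family $(h_u)_{u\in K}$ of pairwise inequivalent classifiers, indexed by $K=[-r,r]^D$ with $0<r\le1$, such that the functions $f_u=h_u\circ g$ have two properties.
\begin{enumerate}
\item[(C1)] There is $C$ such that for all $u\in K$ and $\eps>0$,
\[
\lambda\{z: f_{u'}(z)\ne f_u(z)\text{ for some }u'\in K\text{ with }\|u'-u\|\le\eps\}\le C\eps .
\]
\item[(C2)] For each $j\le D$ there are orthonormal affine coordinates $(t,y)\in\R\times\R^{k-1}$, in which the cylinder $Z_j=\{|t|\le3r,\ |y|\le r\}$ lies in $\Omega$, and a $C^1$ function $\psi_j(u,y)$ with
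\[
\psi_j(u,0)=u_j,\qquad|\nabla_y\psi_j|\le1,\qquad\|\nabla_u\psi_j-e_j\|_1\le\tfrac12 .
\]
On $Z_j$ we have $f_u=1$ where $t>\psi_j(u,y)$, and $f_u=0$ where $t<\psi_j(u,y)$.
\end{enumerate}
Here $e_j$ is the $j$th standard basis vector. A chart of dimension $0$ is a single classifier.
\end{dfn}

So $u_j$ is the point where the decision boundary crosses the axis of $Z_j$.

For the next two lemmas, let $U\subseteq\R^d$ be open and definable, with $d\ge1$, and let $f\colon U\times\Omega\to\{0,1\}$ be definable. Write $f_w=f(w,\cdot)$, and write $A_w$ for the fiber over $w$ of a set $A\subseteq U\times\Omega$. A statement holds for \emph{generic} $w$ if it holds outside a definable set of dimension less than $d$. That set may be taken closed.

Let $N$ be the set of points near which $f$ is not constant. Then $\dim N<d+k$, and so $\dim N_w<k$ for generic $w$. The first lemma says that the boundary moves with bounded speed.

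\begin{lem}\label{lem:speed}
For generic $w_0$ there are a ball $B$ around $w_0$ and a constant $C$ such that, for all $w\in B$ and $\eps>0$,
\[
\lambda\{z: f_{w'}(z)\ne f_w(z)\text{ for some }w'\in B\text{ with }|w'-w|\le\eps\}\le C\eps .
\]
\end{lem}

\begin{proof}
Let $F(w,z)=\min\{1,\operatorname{dist}(z,N_w)\}$, with value 1 if $N_w$ is empty. This function is definable and 1-Lipschitz in $z$. Let $O$ be the open set of points near which $F$ is $C^1$. For generic $w$ the fiber $O_w$ is dense in $\Omega$. Put
\[
L(w)=\sup_{z\in O_w}|\nabla_wF(w,z)| .
\]

We claim that $L$ is generically finite. Otherwise $L=\infty$ on some bounded open box $Q$. Definable choice gives $z_T(w)\in O_w$, definable jointly in $T>0$ and $w\in Q$, with $|\nabla_wF(w,z_T(w))|\ge T$. Let $F_T(w)=F(w,z_T(w))$. For each $T$, the chain rule gives
\[
T\le|\nabla F_T(w)|+\sum_{i=1}^k|\nabla z_{T,i}(w)|\qquad\text{for almost every }w\in Q .
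\]
The functions $F_T$ and $z_{T,i}$ take values in $[0,1]$. On each line parallel to an axis, they have a number of intervals of monotonicity bounded independently of $T$ and of the line. Hence the integral of the right side over $Q$ is bounded independently of $T$. This is impossible for large $T$, and the claim follows.

Being definable, $L$ is generically continuous. So a generic $w_0$ has a ball $B$ on which $L\le C_1$, $O_w$ is dense, and $\dim N_w<k$. The function $F$ is continuous on $B\times\Omega$, because it is continuous at a dense set of points of each fiber and is 1-Lipschitz in $z$.

For almost every $(w,w',z)\in B\times B\times\Omega$, the segment from $(w,z)$ to $(w',z)$ lies in $O$ apart from a null, hence finite, set of points. Therefore
\[
|F(w,z)-F(w',z)|\le C_1|w-w'| .
\]
By continuity this holds for all $(w,w',z)$.

If $f_w(z)\ne f_{w'}(z)$, the segment contains a point of $N$, where $F$ vanishes. So $F(w,z)\le C_1|w-w'|$. When $C_1\eps<1$, the set in the statement thus lies within distance $C_1\eps$ of $N_w$, and Fact \ref{fct:cover} bounds its measure by $C\eps$. When $C_1\eps\ge1$ the bound is trivial.
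\end{proof}

Next we show that every direction in parameter space moves some smooth part of the boundary. Let $O_b$ be the interior of $\{f=b\}$, and let
\[
S=\overline{O_0}\cap\overline{O_1}\subseteq N,
\]
with closures taken in $U\times\Omega$. Let $N'$ be the set of points of $N$ near which $N$ is not a $C^1$ hypersurface. By Fact \ref{fct:omin}(1) and (2), $\dim N'\le d+k-2$.

Near a point of $S\setminus N'$, the function $f$ is constant on each side of $N$, and the two values differ. So there is a definable $C^1$ function $\varphi$ with nonzero gradient such that, locally, $N=\{\varphi=0\}$, $f=1$ on $\{\varphi>0\}$, and $f=0$ on $\{\varphi<0\}$.

Call the point a \emph{wall point} if $\nabla_z\varphi\ne0$ there, and call
\[
v=\nabla_w\varphi/|\nabla_z\varphi|\in\R^d
\]
its \emph{velocity}. Both notions depend only on the unit normal of $N$ pointing into $O_1$, so they are definable.

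\begin{lem}\label{lem:span}
Suppose that $\lambda(f_w\ne f_{w'})>0$ whenever $w\ne w'$. Then, for generic $w$, the velocities of the wall points over $w$ span $\R^d$.
\end{lem}

\begin{proof}
A point of $S\setminus N'$ that is not a wall point is a critical point of the projection $N\setminus N'\to U$. There is no such point over a generic $w$. Indeed, otherwise definable choice would give a $C^1$ section of the projection through critical points over some ball, and the differential of the projection is onto along any $C^1$ section. Also, for generic $w$ we have $\dim N'_w\le k-2$, which means $N'_w=\emptyset$ if $k=1$.

Suppose that the lemma fails. By definable choice and cell decomposition, there is a ball $B$ such that:
\begin{itemize}
\item the generic statements above, and $\dim N_w<k$, hold throughout $B$;
\item $B$ lies in an open base cell of a $C^1$ cell decomposition compatible with $N'$;
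\item there is a $C^1$ unit vector field $\xi$ on $B$, with $\xi(w)$ orthogonal to all velocities over $w$.
\end{itemize}
Let $w(s)$ be an integral curve of $\xi$, defined on a short open interval $I$. We show that, for almost every $z$, the path $s\mapsto(w(s),z)$ avoids $S$.

Over $B$, each cell of $N'$ is the image of $B\times(0,1)^e$, with $e\le k-2$, under a $C^1$ map that preserves the first factor. So the points $z$ whose path meets $N'$ lie in finitely many $C^1$ images of sets $I\times(0,1)^e$. These images are null.

The pairs $(s,z)$ for which $(w(s),z)$ is a wall point form a $C^1$ manifold of dimension $k$, given locally by $\varphi(w(s),z)=0$. On this manifold $\partial_s\varphi(w(s),z)=0$, by the choice of $\xi$. So the $s$-direction is tangent to it, and its projection to $\Omega$ has rank less than $k$ everywhere. By Sard's theorem in equal dimensions, the image is null. We have now accounted for all points of $S$ over $B$.

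Let $\tilde f$ be the indicator of $\overline{O_1}$. Since $O_0\cup O_1$ is dense, $\tilde f$ is locally constant outside $S$. It is therefore constant along the path of almost every $z$. Moreover $\tilde f=f$ outside $N$, and each $N_{w(s)}$ is null. Hence any two of the functions $f_{w(s)}$ agree almost everywhere, contrary to the assumption.
\end{proof}

\begin{prp}\label{prp:charts}
Let $\cH$ be a definable class, $W$ a definable set of representatives, and $d=\dim W$. Then $\{h_w:w\in W\}$ is a countable union of charts. Outside a definable set of dimension less than $d$, the set $W$ is covered by countably many charts of dimension $d$, each given by a $C^1$ embedding $K\to W$.
\end{prp}

\begin{proof}
We prove this for all definable sets of pairwise inequivalent parameters, by induction on $d$. If $d=0$, the set is finite. Otherwise decompose it into $C^1$ cells, and identify a cell of dimension $d$ with an open set $U\subseteq\R^d$.

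It is enough to show that a generic $w_0\in U$ has a neighborhood that is a chart after a $C^1$ change of coordinates. Countably many such neighborhoods cover the generic points. The remaining points and the smaller cells are handled by induction.

Let $w_0$ satisfy Lemmas \ref{lem:speed} and \ref{lem:span}. Choose wall points $(w_0,z_1),\dots,(w_0,z_d)$ with linearly independent velocities $v_1,\dots,v_d$, and let $\varphi_j$ be their local equations. For each $j$, take coordinates $(t,y)$ centered at $z_j$, with the $t$-axis pointing along $\nabla_z\varphi_j$.

By the implicit function theorem, near $(w_0,z_j)$ the function $\varphi_j$ has the sign of $t-\psi_j(w,y)$, for a definable $C^1$ function $\psi_j$. At $(w_0,0)$ we have
\[
\psi_j=0,\qquad\nabla_y\psi_j=0,\qquad\nabla_w\psi_j=-v_j .
\]
So the functions $u_j(w)=\psi_j(w,0)$ form a definable $C^1$ coordinate system near $w_0$. In these coordinates $\nabla_u\psi_j(0,0)=e_j$. By continuity, (C2) holds for small $r$. The change of coordinates is locally bi-Lipschitz, so Lemma \ref{lem:speed} gives (C1).
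\end{proof}

Let us compare distances in a chart with errors. Let $\mu$ be $\nu$-admissible and put $q=(d\mu/d\nu)\circ g$. Then $\mu(E)=\int_{g^{-1}(E)}q\,d\lambda$. Since $q$ is bounded, (C1) gives
\begin{equation}\label{eq:upper}
\mu(h_u\ne h_{u'})\le C\|u-u'\| .
\end{equation}
In the other direction, choose $j$ with $|u_j-u'_j|=\|u-u'\|$. By (C2),
\begin{equation}\label{eq:gap}
|\psi_j(u,y)-\psi_j(u',y)|\ge\tfrac12\|u-u'\|
\end{equation}
for all $|y|\le r$. Since $|\psi_j|\le2r$, the region between the two graphs lies in $Z_j$, and
\begin{equation}\label{eq:lower}
\mu(h_u\ne h_{u'})\ge\int_{|y|\le r}\left|\int_{\psi_j(u,y)}^{\psi_j(u',y)}q(t,y)\,dt\right|dy .
\end{equation}
(For $k=1$ the outer integral is absent.)

If $q$ is bounded away from zero, the right side is at least $c\|u-u'\|$ for some $c>0$. The members of the chart within error $\eps$ of $h_u$ then have $\|u'-u\|\le\eps/c$, and (C1) bounds the measure of their region of disagreement by $O(\eps)$. This proves the following.

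\begin{thm}\label{thm:disagreement}
Let $\cH$ be definable, let $\nu$ be tame, and let $d\mu/d\nu$ be bounded above and away from zero. Up to equivalence, $\cH$ is a countable union of classes, each of finite VC-dimension and with finite disagreement coefficient under $\mu$.
\end{thm}

A decomposition of this kind is what the aggregation method of \cite{BHV} needs in order to give an exponential rate without noise. That method divides the budget among the pieces, so its leading constant depends on the target. We now remove this loss, as well as the lower bound on the density.

\section{Label complexity II}

\begin{thm}\label{thm:main}
Let $\cH_1,\cH_2,\dots$ be definable classes, let $\nu$ be tame, and let $0\le\eta<1/2$. There is a learner, depending only on these data, with the following property.

Let $\mu$ be $\nu$-admissible, let $h$ be any member of any $\cH_i$, and put $d=\max\{1,\dim_\nu\cH_i\}$. There is $C$ such that, under noise at most $\eta$ and for all large $n$,
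\[
\mu(\hat h_n\ne h)\le2^{-\kappa n/d+Cn^{4/5}}
\]
with probability at least $1-\exp(-n^{1/7})$. Consequently, for $\eps,\delta\le1/2$,
\[
\Lambda(\eps,\delta,h)\le\frac d\kappa\log\frac1\eps+O\left(\log^{4/5}\frac1\eps+\log^7\frac1\delta\right),
\]
where the implied constant does not depend on $\eps$ or $\delta$.
\end{thm}

We need a noisy search that works with an arbitrary prior and decides by itself when to stop. Throughout this section $s=\lceil n^{1/6}\rceil$.

\begin{lem}\label{lem:search}
Let $\pi_1,\dots,\pi_M$ be known positive numbers with sum 1, and let $c\in\{1,\dots,M\}$ be unknown. Suppose that we may ask questions ``is $c<e$?'', and that each answer is wrong with probability at most $\eta$, conditionally on the past.

There is a procedure that runs until it returns an index or has asked $n$ questions, and that has the following property with probability $1-\exp(-\Omega(s))$. It does not return a wrong index, and it asks at most
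\[
\frac1\kappa\log\frac1{\pi_c}+O(n^{3/5})
\]
questions. The constants depend only on $\eta$.
\end{lem}

\begin{proof}
Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_M$ of lengths $\pi_1,\dots,\pi_M$. Keep a weight function $\omega$ on $[0,1]$, initially equal to 1.

A \emph{step} is the following. Take a median $t$ of $\omega$ and the index $e$ with $t\in J_e$. Mark $e$ as visited, and ask whether $c<e$. If the answer is yes, multiply $\omega$ by $1-\eta$ to the left of $t$ and by $\eta$ to the right. Otherwise do the reverse. Each step halves $\int\omega$.

While $c$ is unvisited, $J_c$ lies on one side of each median. Its weight is multiplied by $1-\eta$ after a correct answer and by $\eta$ after a wrong one. So if $c$ is unvisited after $T$ steps, with $E$ wrong answers, then
\[
\pi_c(1-\eta)^{T-E}\eta^E\le2^{-T}.
\]
By the Azuma--Hoeffding inequality, $E\le\eta T+n^{3/5}$ for all $T\le n$, except with probability $n\exp(-2n^{1/5})$. Taking logarithms, we get
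\[
\kappa T\le\log(1/\pi_c)+O(n^{3/5}).
\]
For $\eta=0$ this holds with $E=0$. Thus $c$ is visited within $\kappa^{-1}\log(1/\pi_c)+O(n^{3/5})$ steps, unless the procedure has ended earlier.

After every $\lceil n^{3/5}\rceil$ steps, test whether $c$ has been visited. Use ordinary binary search to find the largest visited $e\le c$, if there is one, and then ask whether $c<e+1$. If so, return $e$. In these tests, repeat every question $s$ times and take the majority.

All majorities are correct except with probability $n\exp(-2(\frac12-\eta)^2s)$. There are at most $n^{2/5}$ tests, and together they use $O(n^{2/5}s\log n)=O(n^{3/5})$ questions. The first test after $c$ is visited returns $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prp:charts}, there is a sequence of charts $\cK_1,\cK_2,\dots$ that covers all the classes up to equivalence. Let $a_*$ be the first index of a chart containing a classifier equivalent to $h$.

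\smallskip
\emph{Step 1: finding the chart.} Request the first $n_0=\lceil n^{4/5}\rceil$ labels. Let $R(h')=\Pr(h'(X)\ne Y)$. Let $R_a$ be the infimum of $R$ on $\cK_a$, and let $\hat R_a$ be the least empirical error on $\cK_a$. Each $\cK_a$ has finite VC-dimension $V_a$.

By the uniform convergence theorem \cite[Theorem 6.8]{SB}, there is an absolute constant $C_0$ such that, with probability at least $1-n\exp(-s)$,
\begin{equation}\label{eq:uc}
|\hat R_a-R_a|\le\beta_a:=C_0\sqrt{(V_a+s)/n_0}\qquad\text{for all }a\le n .
\end{equation}
Select the least $a\le n$ such that
\[
\hat R_a\le\hat R_{a'}+\beta_a+\beta_{a'}\qquad\text{for all }a'\le n .
\]

The noise assumption gives $R(h')\ge R(h)+(1-2\eta)\mu(h'\ne h)$ for every $h'$. So $R_{a_*}=R(h)$ is the least of the $R_a$. When $n\ge a_*$ and \eqref{eq:uc} holds, $a_*$ therefore passes the test.

For $a<a_*$, the function $u\mapsto\mu(h_u\ne h)$ on the index cube of $\cK_a$ is positive, and it is continuous by \eqref{eq:upper}. By compactness there is $\gamma>0$ with $R_a\ge R(h)+\gamma$ for all $a<a_*$. For large $n$, these finitely many indices satisfy $2\beta_a+2\beta_{a_*}<\gamma$, so they fail the test against $a'=a_*$.

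Hence the selected chart is $\cK_{a_*}$. Write it as $(h_u)_{u\in K}$ with $K=[-r,r]^D$, and let $u^*$ be the parameter of the target. If $D=0$ we are done. Note that $D$ may be larger than $d$.

\smallskip
\emph{Step 2: comparisons from labels.} Choose $\sigma\in[0,1]^D$ uniformly. The \emph{cubes of level $\ell$} are the half-open cubes of the grid $\sigma+2^{-\ell}\mathbb Z^D$. Put $\tau=r4^{-n}$. Except with probability $D2^{1-n}$, each $u^*_j$ is at distance at least $\tau$ from $\sigma_j+2^{-n}\mathbb Z$. Assume that this is so.

For $t\in\sigma_j+2^{-n}\mathbb Z$, we answer the question ``is $u^*_j<t$?'' as follows. If $|t|>r$, the answer is known. Otherwise let $B\subseteq Z_j$ be the open ball of radius $\tau/2$ around $(t,0)$. We have $\nu(g(B))\ge\lambda(B)>0$, and hence $\mu(g(B))>0$. Scan new pool points until one of them, $X$, lies in $g(B)$, and request its label.

Write $X=g(t',y)$ with $(t',y)\in B$. By (C2), the number $t'-\psi_j(u^*,y)$ differs from $t-u^*_j$ by less than $\tau$, so the two have the same sign. Thus $h_{u^*}(X)=1$ iff $u^*_j<t$.

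Almost surely $h$ and $h_{u^*}$ agree on all pool points. Given the points, the labels are independent. So the label of $X$ answers the question, and it is wrong with conditional probability at most $\eta$.

\smallskip
\emph{Step 3: the prior.} For each $i'$ let
\[
A_{i'}=\{u\in K: h_u\text{ is equivalent to a member of }\cH_{i'}\}.
\]
This set is definable. The members of a chart are pairwise inequivalent, so $A_{i'}$ injects definably into a set of representatives of $\cH_{i'}$. In particular $u^*\in A_i$ and $\dim A_i\le d$. By Fact \ref{fct:cover}, $A_i$ meets $O(2^{d\ell})$ cubes of level $\ell$, whatever the shift $\sigma$.

For $1\le i',\ell\le n$ with $A_{i'}\ne\emptyset$, take the uniform distribution on the union of the cubes of level $\ell$ that meet $A_{i'}$. Let $\pi$ be the average of these distributions. There are at most $n^2$ of them. So if $Q_\ell$ is the cube of level $\ell$ containing $u^*$, and $n\ge i$, then
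\begin{equation}\label{eq:prior}
\log\frac1{\pi(Q_\ell)}\le d\ell+O(\log n)\qquad(1\le\ell\le n).
\end{equation}
The definition of $\pi$ uses neither $i$ nor $d$.

\smallskip
\emph{Step 4: the search.} Let $b=\lceil n^{4/5}\rceil$. Keep a box $Q$, initially $\R^D$. For $\ell=b,2b,\dots$ up to $n$, and for $j=1,\dots,D$, do the following. Cut $Q$ into slices by the hyperplanes of level $\ell$ orthogonal to the $j$th axis. Apply Lemma \ref{lem:search} to the finitely many slices of positive mass, in their natural order and with the probabilities $\pi(\cdot\mid Q)$. Its questions are answered as in Step 2. Replace $Q$ by the slice returned.

When the budget or the levels run out, output $h_u$ for any $u\in Q\cap K$. If some instruction cannot be carried out, output an arbitrary classifier.

There are at most $Dn^{1/5}$ calls to Lemma \ref{lem:search}. Suppose that its conclusion holds in all of them. Then $Q$ always contains $u^*$, and the slice containing $u^*$ has positive mass by \eqref{eq:prior}. When level $\ell$ is complete, $Q=Q_\ell$.

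The conditional probabilities of the slices chosen up to that point have product $\pi(Q_\ell)$. So the number of labels needed to complete level $\ell$, including Step 1, is at most
\[
n_0+\frac1\kappa\log\frac1{\pi(Q_\ell)}+O(n^{1/5}\cdot n^{3/5})\le\frac{d\ell}\kappa+O(n^{4/5}).
\]
Since $\kappa n/d\le n$, the learner completes some level $\ell\ge\kappa n/d-O(n^{4/5})$. Its output then satisfies $\|u-u^*\|\le2^{-\ell}$, and \eqref{eq:upper} gives the stated error.

The failure probabilities of all the steps add up to $\exp(-\Omega(s))$, which is less than $\exp(-n^{1/7})$ for large $n$. Solving for $n$ gives the bound on $\Lambda$.
\end{proof}

If $d\mu/d\nu$ is bounded away from zero, each scan in Step 2 inspects $O(4^{kn})$ points in expectation. For fixed $\delta$, the expected number of unlabeled examples is then polynomial in $1/\eps$.

\section{Label complexity III}

It remains to show that the constant $d/\kappa$ cannot be improved. A learner can be tailored to any single target, so a lower bound must allow exceptional targets. They form a null set.

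\begin{thm}\label{thm:lower}
Let $\cH$ be definable, let $W$ be a definable set of representatives, and suppose that $d=\dim W\ge1$. Let $\mu$ be $\nu$-admissible, and let the noise be exactly $\eta$. Take any learner, even one that knows $\mu$. Then for almost every $w\in W$, with respect to $d$-dimensional Hausdorff measure, the target $h_w$ satisfies
\[
\Pr\left(\mu(\hat h_n\ne h_w)\le2^{-\kappa n/d-n^{4/5}}\right)\longrightarrow0 .
\]
In particular, $\Lambda(\eps,\delta,h_w)\ge(1-o(1))\frac d\kappa\log\frac1\eps$ for every fixed $\delta<1$.
\end{thm}

\begin{proof}
By Proposition \ref{prp:charts}, it suffices to treat almost every $u$ in one chart $(h_u)_{u\in K}$ of dimension $d$. For $c>0$ consider the closed set
\[
K_c=\{u\in K:\mu(h_u\ne h_{u'})\ge c\|u-u'\|\text{ for all }u'\in K\}.
\]
We first show that almost every $u$ lies in some $K_c$.

Call $(t,y)\in Z_j$ \emph{good} if $q(t,y)>0$ and $t$ is a Lebesgue point of $q(\cdot,y)$. Almost every point of $Z_j$ is good. The map $(u,y)\mapsto(\psi_j(u,y),y)$ is a submersion, so preimages of null sets are null. By Fubini's theorem, almost every $u$ has the property that $(\psi_j(u,y),y)$ is good for all $j$ and almost all $y$.

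Fix such a $u$, and let $u'\to u$ along a sequence with $u'\neq u$. Pass to a subsequence on which one coordinate $j$ attains $\|u-u'\|$. Then \eqref{eq:gap}, \eqref{eq:lower} and Fatou's lemma give
\[
\liminf\frac{\mu(h_u\ne h_{u'})}{\|u-u'\|}\ge\frac12\int_{|y|\le r}q(\psi_j(u,y),y)\,dy>0 .
\]
Away from $u$ the ratio is continuous and positive. As $K$ is compact, $u\in K_c$ for some $c>0$.

The rest is the usual strong converse for a channel with feedback. Fix $c$, and put $\eps_n=2^{-\kappa n/d-n^{4/5}}$. For any classifier $\hat h$, the set of $u\in K_c$ with $\mu(\hat h\ne h_u)\le\eps_n$ has diameter at most $2\eps_n/c$ in the maximum norm. Its volume is therefore at most $(2\eps_n/c)^d$.

We may assume that the learner requests exactly $n$ distinct labels. Condition on the unlabeled points and on the learner's coins. The string $\alpha\in\{0,1\}^n$ of answers now determines both the requests and the output. Under the target $h_u$, this string has probability $\eta^E(1-\eta)^{n-E}$, where $E$ is the number of answers that disagree with $h_u$.

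The number of wrong answers is binomial, so it is less than $\eta n-n^{2/3}$ with probability at most $\exp(-2n^{1/3})$. Every other string has probability at most $2^{-(1-\kappa)n+O(n^{2/3})}$. (For $\eta=0$ this is trivial.) Summing over the $2^n$ strings and removing the conditioning, we obtain
\begin{multline*}
\int_{K_c}\Pr\nolimits_u\bigl(\mu(\hat h_n\ne h_u)\le\eps_n\bigr)\,du\\
\le\lambda(K)\exp(-2n^{1/3})+2^{\kappa n+O(n^{2/3})}(2\eps_n/c)^d .
\end{multline*}
The right side is summable in $n$. So the integrand tends to zero for almost every $u\in K_c$. Taking $c=1,\frac12,\frac13,\dots$ finishes the proof.
\end{proof}

Finally, the positivity of the density cannot be dropped from Theorem \ref{thm:main}. The example below places a tree of the kind used in \cite{BHV,HKMV} inside the unit square.

\begin{prp}
Let $h_w(x_1,x_2)=1$ iff $x_1\le w\le x_2$. There is a distribution with bounded density on $[0,1]^2$ under which $\{h_w:w\in\R\}$ is not learnable at an exponential rate, even without noise.
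\end{prp}

\begin{proof}
Build a tree of closed intervals with root $[0,1]$, and put $r_0=1$. In the middle third of each interval of level $j-1$, place $M_j$ disjoint children of length $r_j=r_{j-1}/(6M_j)$. Choose $M_j$ divisible by 4 and at least $6/r_{j-1}$, so that $r_j\ge M_j^{-2}$.

To an interval $I=[a,a+r]$ of the tree attach the square
\[
T_I=[a,a+r/4]\times[a+3r/4,a+r].
\]
These squares are disjoint. Let $\mu$ be uniform on their union. A square of level $j$ has mass at least $M_j^{-4}/16$.

Let $w$ be the limit of a uniformly random branch. Then $h_w$ equals 1 on $T_I$ if $I$ is on the branch, and equals 0 on $T_I$ otherwise. Give the learner the budget $n=M_j/4$, and reveal the branch down to level $j-1$. The only unknown labels lie in the subtrees of the $M_j$ children of the last revealed interval.

Fix the unlabeled points and the coins, and consider the run in which all requests in these subtrees are answered by 0. It enters at most $n$ subtrees, and it is the true run whenever the branch lies in none of them. Its output has error less than $M_j^{-4}/32$ for targets in at most one subtree. Indeed, such an output must equal 1 on more than half of the correct child's square, and on less than half of every other child's square.

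So the error is less than $M_j^{-4}/32$ with probability at most $(n+1)/M_j\le1/2$. By the reverse Fatou lemma, there is a fixed $w$ for which, for infinitely many $j$, the error is at least $M_j^{-4}/32$ with probability greater than $1/3$. For this target, $\Lambda(\eps,1/3,h_w)=\Omega(\eps^{-1/4})$ along a sequence $\eps\to0$.
\end{proof}

\end{document}
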